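\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\define}[1]{\textit{#1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\In}{In}

\title{\LARGE \bf The Round Complexity of Semantic Consensus on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the semantic sheaf of $N$ agents with private Kripke relations on $m$ states, gossip by the Tarski Laplacian takes $\Theta(Dm)$ rounds in the worst case, where $D$ is the diameter of the network. We determine, up to polylogarithmic factors, how much faster any protocol can reach the same section. With messages of $B\geq\log(Nm)$ bits, the optimal number of rounds on the worst network of diameter $D\geq3$ is $D+\min\{Dm,\,m\sqrt{ND/B}\}$. The upper bound is deterministic. The lower bound holds for randomized protocols that may return any section with nonempty value below the initial condition. The formula is valid in eleven of the fifteen logics of the modal cube. In the four with both positive and negative introspection, it drops to $D+m/B$.
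\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Laplacian diffusion is the simplest way for a network to reach agreement, and it is natural to ask what this simplicity costs in time. For lattice-valued data, the relevant operator is the Tarski Laplacian \cite{GR}. Riess and Ghrist \cite{RG} turned it into a gossip algorithm that converges to a section of any finite lattice-valued network sheaf. Their principal application is the \define{semantic sheaf}, in which each of $N$ agents holds a Kripke relation on a common set of $m$ states, and a section is a consensus about which states are possible.

On a network of diameter $D$, semantic gossip sends $m$-bit messages and can take $\Theta(Dm)$ rounds. With unbounded messages the agents could exchange their relations and finish in $D$ rounds. We ask what can be done with $B$ bits per message. For $D\geq 3$ and $B\geq\log(Nm)$, the answer on the worst network is
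\begin{equation}\label{eq:phi}
\Phi=D+\min\Big\{Dm,\ m\sqrt{ND/B}\Big\},
\end{equation}
up to powers of $\log(Nm)$ (Theorem~\ref{thm:main}). At the bandwidth $B=m$ of gossip itself, and up to such factors, our results say the following.
\begin{enumerate}
\item On paths and cycles the optimal time is $N\sqrt m$, against $Nm$ for gossip. Two agents need $\sqrt m$ rounds.
\item Once $N\geq Dm$, no protocol improves on gossip in the worst case.
\item The lower bound survives the axioms of $\mathsf{S4}$, of $\mathsf{KTB}$, and of $\mathsf{KD5}$. With both introspection axioms, $D$ rounds suffice.
\item For general sheaves of lattices of height at most $m$, gossip is already optimal on paths. The gain in item~1 thus depends on the semantic structure.
\end{enumerate}

The faster protocol rests on an alternative. If few of the agents' sets contain a state, the consequences of losing that state are cheap to publish in advance. If many do, losing it destroys many sets, which cannot happen often. For the lower bound we arrange random lookup tables along a depth-robust graph, prove that two players must evaluate them almost sequentially, and encode the tables as Kripke relations.

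\paragraph*{Related work}
Finite convergence of the Tarski flow is proved in \cite{GR,RG}, and \cite[\S3.4]{GR} raises the question of optimal iteration bounds. Kripke sheaves are developed further in \cite{Riess}. For two agents, semantic gossip is a Boolean form of the alternating method \cite{CB}. Tight bounds are known for the related problem of arc consistency, for algorithms based on constraint propagation \cite{BV}. We know of no earlier round lower bound for arbitrary semantic consensus protocols beyond the elementary one in Lemma~\ref{lem:trivial}. The conjunction of the two introspection axioms also marks a boundary in the modal cube in \cite{DHZ}, for a question not involving communication.

Round lower bounds usually come from pointer chasing \cite{NW,Yeh,MYZ}. It is transferred to networks in \cite{NDP}, whose simulation idea we use. The closest results concern another deletion process, the peeling of a graph to its $k$-core. That problem needs $\widetilde\Omega(n^{1/3})$ semi-streaming passes \cite{AGLMM}, and distributed lower bounds appear in \cite{Blin}. The pointer chasing bounds in these works charge at most about one layer of the input for saving a round. In our encoding, such a charge would give only $m^{1/3}$ rounds for two agents. Theorem~\ref{thm:tables} charges for nearly all layers at once. Depth-robust graphs are due to Erd\H{o}s, Graham and Szemer\'edi \cite{EGS}, and the idea of using them to force sequential work comes from cryptography \cite{MMV}. Our protocols use standard pipelining \cite{GKP,Peleg} and geometrically rounded counters, as in distributed monitoring \cite{CMY}.

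\paragraph*{Outline}
After recalling semantic sheaves (\S\ref{sec:bg}) and fixing the model (\S\ref{sec:problem}), we give the protocols (\S\ref{sec:upper}). The two-player lower bound (\S\ref{sec:tables}) can be read independently. It is translated into Kripke semantics in \S\ref{sec:semantics}, where the main theorem is proved. Special networks and general sheaves are treated last (\S\ref{sec:examples}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background}
\label{sec:bg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Throughout, $G=(V,E)$ is a connected graph with $N\geq2$ nodes and diameter $D$, and $S$ is a set of $m\geq2$ states. Logarithms and entropies are binary, $\lambda=\lceil\log(Nm)\rceil$, and all implied constants are absolute.

\subsection{Semantic sheaves}

Agent $i\in V$ has a relation $\K_i\subseteq S\times S$. Write $\K_i(s)=\{t:(s,t)\in\K_i\}$ and
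\[
\K_i^\exists(\sigma)=\bigcup_{s\in\sigma}\K_i(s),\quad
\K_i^\forall(Y)=\{s:\K_i(s)\subseteq Y\}.
\]
The semantic sheaf \cite{RG} places $2^S$ on every node and edge, with the map $\K_i^\exists$ from node $i$ to each incident edge. Since $G$ is connected, an assignment $\bs=(\sigma_i)_{i\in V}$ is a \define{section} exactly when all the sets $\K_i^\exists(\sigma_i)$ coincide. We call this common set its \define{value}.

\begin{definition}
Fix an initial assignment $\bs[0]$. A \define{generator} of agent $i$ is a pair $(i,s)$ with $s\in\sigma_i[0]$, and its \define{cell} is $\K_i(s)$. A generator \define{covers} the states in its cell, and it \define{lives in} $Y\subseteq S$ if its cell is contained in $Y$. The set $Y$ is \define{admissible} if, for every agent $i$, each $t\in Y$ is covered by a generator of $i$ that lives in $Y$.
\end{definition}

Thus $Y$ is admissible when every agent can write it as a union of its own cells, that is, when it is the value of a section below $\bs[0]$. Unions of admissible sets are admissible, so there is a largest one, $Y^*$. The greatest section below $\bs[0]$ is
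\begin{equation}\label{eq:greatest}
\sigma_i^*=\sigma_i[0]\cap\K_i^\forall(Y^*).
\end{equation}

\subsection{Heat flow}

When all agents fire in every round, the gossip algorithm of \cite{RG} is
\begin{equation}\label{eq:flow}
\sigma_i[r+1]=\sigma_i[r]\cap\bigcap_{j:\,ij\in E}\K_i^\forall\K_j^\exists(\sigma_j[r]).
\end{equation}

\begin{lemma}\label{lem:gossip}
The flow \eqref{eq:flow} reaches $\bs^*$ within $D(m+1)$ rounds.
\end{lemma}
\begin{proof}
By induction the flow stays above $\bs^*$. Put $Y_i[r]=\K_i^\exists(\sigma_i[r])$ and $W[r]=\bigcap_iY_i[r]$. For neighbors $i,j$ we have $Y_i[r+1]\subseteq Y_i[r]\cap Y_j[r]$, so $Y_i[r+D]\subseteq W[r]$ for every $i$. Some $r\in\{0,D,\dots,mD\}$ has $W[r+D]=W[r]$. Then all the sets $Y_i[r+D]$ equal $W[r]$. So $\bs[r+D]$ is a section between $\bs^*$ and $\bs[0]$, and it equals $\bs^*$.
\end{proof}

\begin{example}\label{ex:slow}
Interlocking partitions, as in \cite{GP}, show that this order is attained on every $G$. Let $S=\{1,\dots,m\}$ and take two agents at distance $D$. The first has the equivalence classes $\{1\},\{2,3\},\{4,5\},\dots$ and starts from $S\setminus\{1\}$. The second has the classes $\{1,2\},\{3,4\},\dots$ and starts from $S$. All others have the identity relation and start from $S$. Every state is eventually lost, but $s+1$ is first lost only after the loss of $s$ has traveled from one of the two agents to the other. This takes at least $D(m-1)$ rounds.
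\end{example}

\subsection{Frame conditions}

The usual epistemic axioms \cite{FHMV} correspond to five properties of a relation: serial ($\mathsf D$, consistency), reflexive ($\mathsf T$, knowledge), symmetric ($\mathsf B$), transitive ($\mathsf 4$, positive introspection), and Euclidean ($\mathsf 5$, negative introspection). Serial means that every $\K(s)$ is nonempty. Euclidean means that $t\in\K(s)$ implies $\K(s)\subseteq\K(t)$.

A \define{frame class} consists of the relations having a prescribed subset of these properties. There are fifteen, forming the \define{modal cube}, and each contains all equivalence relations. A class is \define{introspective} if all its members are transitive and Euclidean. These are the classes of $\mathsf{K45}$, $\mathsf{KD45}$, $\mathsf{KB5}$ and $\mathsf{S5}$.

\begin{lemma}\label{lem:cube}
A frame class that is not introspective contains all reflexive transitive relations, or all reflexive symmetric relations, or all serial Euclidean relations.
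\end{lemma}
\begin{proof}
Suppose the prescribed subset lies in none of $\{\mathsf D,\mathsf T,\mathsf 4\}$, $\{\mathsf D,\mathsf T,\mathsf B\}$, $\{\mathsf D,\mathsf 5\}$. Then it contains $\mathsf B$ and $\mathsf 4$, or it contains $\mathsf 5$ and one of $\mathsf T,\mathsf B,\mathsf 4$. A reflexive Euclidean relation is symmetric, and a symmetric relation is transitive if and only if it is Euclidean. So the class is introspective.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formulation}
\label{sec:problem}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We keep the data of the semantic sheaf and allow any update rule.

\begin{assumption}[Private Relations]
The graph $G$, the set $S$ and the frame class are known to all. Initially only agent $i$ knows $\K_i$ and $\sigma_i[0]$.
\end{assumption}

\begin{assumption}[Bandwidth]
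In each round every agent sends $B\geq\lambda$ bits along each incident edge, receives its neighbors' messages, and computes without restriction.
\end{assumption}

In the \define{strong problem}, each agent $i$ must output $\sigma_i^*$, the limit of gossip. One cannot simply ask for some section, since the empty assignment always is one. In the \define{weak problem}, therefore, $Y^*\neq\emptyset$ is promised, and the agents may output any section below $\bs[0]$ with nonempty value.

Our upper bounds solve the strong problem deterministically, and each agent broadcasts the same message to all its neighbors. Unlike gossip, they use the agents' names and a spanning tree. Our lower bounds for semantic sheaves apply to the weak problem. They allow different messages on different edges, shared randomness, and failure with probability $1/3$ on each input. Time is the worst-case number of rounds.

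Synchrony is only a convenience. The firing sequence in which everyone always fires is live in the sense of \cite{RG}, so the lower bounds cover asynchronous protocols. Conversely, cut any live firing sequence into epochs in which every agent fires. Let a firing agent send its next message if it has heard the previous round from all its neighbors, and a blank otherwise \cite{Awerbuch}. By induction, $T$ rounds of a broadcast protocol are complete after $T$ epochs.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An Accelerated Protocol}
\label{sec:upper}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Pipelining}

The following primitive is standard \cite{GKP,Peleg}. We include a proof to track the bandwidth. The \define{greedy basis} of a subset $X$ of an ordered matroid consists of the elements of $X$ not spanned by smaller elements of $X$.

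\begin{lemma}\label{lem:pipe}
Suppose each agent holds a subset of a commonly known ordered matroid whose elements have $O(\lambda)$-bit names. If the union has rank $\varrho$, then all agents can learn its greedy basis in $O(D+\varrho\lambda/B)$ rounds, and finish simultaneously.
\end{lemma}
\begin{proof}
Let $g_j(X)$ consist of the first $j$ elements of the greedy basis, or all of them if there are fewer. If $X'\subseteq X$, then $g_j(X)\cap X'\subseteq g_j(X')$. If moreover $g_j(X)\subseteq X'$, then $g_j(X')=g_j(X)$. So, in a breadth-first spanning tree, a node can compute $g_j$ for its subtree from its own set and $g_j$ for its children's subtrees.

A step of $O(1)$ rounds carries a batch of $p=\lceil B/\lambda\rceil$ elements. A node of height $h$ sends the $a$th batch of its subtree's basis in step $h+a$, and a short batch marks the end. The root has its basis after $O(D+\varrho/p)$ steps and relays it down in the same way. Everyone then knows $\varrho$, and hence a common finishing time.
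\end{proof}

For the free matroid, the lemma lets the agents \define{publish} any $\varrho$ distinct records of $O(\lambda)$ bits in $O(D+\varrho\lambda/B)$ rounds.

\subsection{Opening rare states}

Fix an integer $k\geq1$. All agents maintain the same set $Y$, initially $S$. Some states are declared \define{open}, initially none. Each open state $t$ has a commonly known list $\Lambda(t)$ of names of generators that cover it. To \define{delete} $t$ is to remove it from $Y$ and, if $t$ is open, to strike every member of $\Lambda(t)$ from all lists. The protocol repeats the following phase.

\begin{enumerate}
\item For $t\in Y$, let $n_i(t)$ count the generators of $i$ that live in $Y$ and cover $t$. Round it up to $\hat n_i(t)\in\{0,1,2,4,\dots\}$. Publish the values $\hat n_i(t)$ that are new or have changed. Publish the names of the generators that have newly ceased to live in $Y$, and strike them from all lists.
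\item Let $Z=\{t\in Y:\hat n_i(t)=0\text{ for some }i\}$. If $Z=\emptyset$, each agent outputs $\sigma_i[0]\cap\K_i^\forall(Y)$ and halts.
\item Open each $t\in Y$ that is not yet open and has $\sum_i\hat n_i(t)\leq2k$. Publish as $\Lambda(t)$ the names of the generators that live in $Y$ and cover $t$.
\item Delete the states of $Z$. Then, while some open $t\in Y$ has a list in which some agent is not represented, delete the first such $t$.
\end{enumerate}
Step~4 needs no communication, and it can replace many rounds of gossip.

\begin{theorem}\label{thm:upper}
For arbitrary relations on any connected $G$, the strong problem can be solved in
\[
O\Big(\min\Big\{Dm,\ D+m\sqrt{ND\lambda/B}+Nm\lambda^2/B\Big\}\Big)
\]
rounds. This is $O(\lambda\Phi)$.
\end{theorem}
\begin{proof}
A generator is struck only when it does not live in $Y$. So, for open $t\in Y$, the list $\Lambda(t)$ always includes all generators that live in $Y$ and cover $t$. A state is therefore deleted only if some agent has no such generator. While $Y\supseteq Y^*$, this is never the case for a state of $Y^*$, so $Y\supseteq Y^*$ throughout. On halting $Y$ is admissible. Thus $Y=Y^*$, and the output is \eqref{eq:greatest}.

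Call the lists \define{exact} if, for every open $t\in Y$, all members of $\Lambda(t)$ live in $Y$. They are exact after step~3. Deleting an open state $t$ preserves exactness, because the generators that cease to live are precisely those in $\Lambda(t)$. Suppose a phase deletes only open states. At its end, every remaining open state is then covered by a living generator of every agent. The set $Z$ of the next phase contains none of these states.

Consequently, any two consecutive phases that do not halt delete some state $t$ that was left unopened in the first of them. At the start of that phase,
\[
\sum_i n_i(t)\geq\tfrac12\sum_i\hat n_i(t)>k.
\]
So more than $k$ generators cease to live during the two phases. There are at most $Nm$ generators, and hence at most $2Nm/k+2$ phases.

Each $n_i(t)$ is nonincreasing, so step~1 publishes $O(Nm\lambda)$ records over the whole run. Each state is opened at most once, so step~3 publishes at most $2km$ records. By Lemma~\ref{lem:pipe}, the total time is
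\[
O\big(D+DNm/k+km\lambda/B+Nm\lambda^2/B\big).
\]
Taking $k=\lceil\sqrt{NDB/\lambda}\,\rceil$ gives the second bound.

For the first bound, let each phase merely publish and delete the states with some $n_i(t)=0$. There are at most $m+1$ phases and $m$ distinct records, which costs $O(Dm)$ rounds.

Finally, put $\xi=\sqrt{N/(DB)}$, so that $\Phi=D+Dm\min\{1,\xi\}$. If $\xi\lambda\geq1$, then $Dm\leq\lambda\Phi$. Otherwise the second bound is $D+Dm(\xi\sqrt\lambda+\xi^2\lambda^2)=O(\lambda\Phi)$.
\end{proof}

\subsection{Introspective agents}

\begin{lemma}\label{lem:intro}
If every $\K_i$ is transitive and Euclidean, the strong problem can be solved in $O(D+m\lambda/B)$ rounds.
\end{lemma}
\begin{proof}
Here $t\in\K_i(s)$ implies $\K_i(t)=\K_i(s)$, so any two cells of one agent are equal or disjoint. Form a graph on $S\cup\{\ast\}$. Agent $i$ joins any two states that share one of its cells, and joins $\ast$ to each state that lies in none of its cells. A set $Y\subseteq S$ is admissible exactly when no edge leaves it. So $Y^*$ is the complement of the component of $\ast$. Apply Lemma~\ref{lem:pipe} to the graphic matroid, which has rank $m$.
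\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Sequential Function}
\label{sec:tables}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We need a computation that stays sequential even when the players can afford to transmit many of its lookup tables in full. We show that most lookups cost a round, and we choose the dependencies so that the exceptions cannot destroy all long paths.

\subsection{Depth-robust graphs}

We use the following known result. It combines \cite{EGS} with the indegree reduction of \cite{ABP}; see also \cite[Cor.~4.8]{BCLS}. Intermediate sizes are obtained by adding isolated vertices.

\begin{lemma}\label{lem:robust}
There are constants $0<\kappa<1$ and $L_0\geq2$ with the following property. For every $L\geq L_0$ there is a directed acyclic graph $H_L$ on $L$ vertices, of indegree at most two, in which the removal of any set of at most $\kappa L/\log L$ vertices leaves a directed path with at least $\kappa L$ vertices.
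\end{lemma}

Number the vertices so that $x<y$ for each arc $x\to y$. Let $Q=\{0,1\}^\ell$ and $q=2^\ell$. A \define{table} is a map $Q\to Q$.

\begin{definition}\label{def:tables}
In the \define{table problem}, Alice holds a tuple $\mathbf f$ with a table $f_{xy}$ for every arc of $H_L$. Bob holds a tuple $\mathbf g$ with a table $g_y$ for every vertex. All tables are independent and uniformly random. Alice must output $v_1,\dots,v_L$, where
\begin{equation}\label{eq:values}
u_y=\bigoplus_{x\to y}f_{xy}(v_x),\qquad v_y=g_y(u_y),
\end{equation}
and the empty sum is $0$.
\end{definition}

\subsection{Discovery times}

Consider a deterministic protocol with independent inputs $X,X'$, in which both players simultaneously send $b$ bits in each of $R$ rounds. Let $\Pi_r$ be the transcript of the first $r$ rounds, and $\Pi=\Pi_R$. The inputs consistent with a transcript form a rectangle, so $X$ and $X'$ are independent given $\Pi_r$. Fix a threshold $\theta>1$.

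\begin{definition}
Let $z$ be a $Q$-valued function of the inputs, and put $p_r(a)=\Pr[z=a\mid X,\Pi_r]$. The \define{discovery time} $\disc(X,z)$ is the least $r\in\{0,\dots,R\}$ with $p_r(z)>\theta/q$, or $\infty$ if there is none. Define $\disc(X',z)$ symmetrically.
\end{definition}

The posterior is evaluated at the true value of $z$, so a player need not know its own discovery time. The next lemma says that the result of a lookup is usually discovered strictly after the owner of the table discovers the address.

\begin{lemma}\label{lem:lookup}
Let $A$ and $f$ be functions of $X$, where $f$ is a uniform table independent of $A$. Let $z$ and $z_0$ be $Q$-valued functions of $(A,X')$. Put $z'=f(z)\oplus z_0$ and $\rho=\min\{\disc(X,z),R\}$. Then
\[
\Pr[\disc(X',z')\leq\rho]\leq\frac2\theta+\frac\theta q\,I(f;\Pi\mid A).
\]
\end{lemma}
\begin{proof}
Let $\mathcal G_r$ be the $\sigma$-algebra generated by $(A,X',\Pi_r)$. Conditional independence has two consequences. First, $p_r(a)=\Pr[z=a\mid A,\Pi_r]$. As $z$ is $\mathcal G_0$-measurable, $\rho$ is a stopping time for $(\mathcal G_r)$. Second, the law of $X$ given $\mathcal G_r$ is its law given $(A,\Pi_r)$.

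For $a\in Q$, let $\Delta_r(a)$ be $\ell$ minus the entropy of the law of $f(a)$ given the realized $(A,\Pi_r)$. Then $\Delta_0(a)=0$. This law does not depend on the $r$th message of the holder of $X'$, so $\Delta_r(a)$ is a function of $(X,\Pi_{r-1})$. Hence
\[
\delta_r(a)=\Ex[\Delta_r(a)-\Delta_{r-1}(a)\mid\mathcal G_{r-1}]
\]
is a function of $(A,\Pi_{r-1})$ alone. It is nonnegative by concavity of entropy.

The event $\rho\geq r$ lies in $\mathcal G_{r-1}$ and implies $p_{r-1}(z)\leq\theta/q$. Conditioning on $(A,\Pi_{r-1})$ in the second line below, we get
\begin{align}
\Ex\,\Delta_\rho(z)&=\sum_{r=1}^R\Ex\big[\mathbf 1_{\rho\geq r}\,\delta_r(z)\big]\notag\\
&\leq\sum_{r,a}\Ex\big[p_{r-1}(a)\,\mathbf 1_{p_{r-1}(a)\leq\theta/q}\,\delta_r(a)\big]\notag\\
&\leq\frac\theta q\sum_a\Ex\,\Delta_R(a)\leq\frac\theta q\,I(f;\Pi\mid A).\label{eq:deficit}
\end{align}
The last step is subadditivity of entropy over the entries of $f$.

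Now let $W_r$ be the set of $a\in Q$ such that $\Pr[z'=a\mid X',\Pi_{r'}]>\theta/q$ for some $r'\leq r$. The event to be bounded is $z'\in W_\rho$. Since $z'$ is uniform given $X'$, each of these posteriors is a nonnegative martingale starting at $1/q$. Doob's maximal inequality gives $\Ex|W_R|\leq q/\theta$.

For every law $\mu$ on $Q$ and every $W\subseteq Q$, Jensen's inequality gives
\begin{align*}
\mu(W)+H(\mu)&=\sum_a\mu(a)\log\frac{2^{\mathbf 1_W(a)}}{\mu(a)}\\
&\leq\log(q+|W|)\leq\ell+2|W|/q.
\end{align*}
Apply this to the law of $z'$ given $\mathcal G_\rho$, which has entropy $\ell-\Delta_\rho(z)$, and to the $\mathcal G_\rho$-measurable set $W_\rho\subseteq W_R$. Taking expectations yields $\Pr[z'\in W_\rho]\leq\Ex\,\Delta_\rho(z)+2/\theta$. Now use \eqref{eq:deficit}.
\end{proof}

\begin{theorem}\label{thm:tables}
There is a constant $C_1$ such that the following holds for $L\geq L_0$, $b\geq1$ and $q\geq C_1b\log^2L$. A randomized protocol that solves the table problem with probability at least $2/3$, sending $b$ bits each way per round, has at least $\kappa L$ rounds.
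\end{theorem}
\begin{proof}
By averaging we may fix the randomness, and we may assume $R\leq L$. Take $\theta=36\kappa^{-1}\log L$ and $C_1=42\cdot36\,\kappa^{-2}$. Put
\[
\alpha_y=\disc(\mathbf f,v_y),\qquad\beta_y=\disc(\mathbf g,u_y).
\]
Call a vertex $y$ \define{bad} if one of these events occurs:
\begin{enumerate}
\item $\beta_y\leq\min\{\alpha_x,R\}$ for some arc $x\to y$;
\item $\alpha_y\leq\min\{\beta_y,R\}$;
\item $\alpha_y=\infty$, and Alice outputs $v_y$ correctly.
\end{enumerate}

Let $\mathbf f_y$ consist of the tables on the arcs into $y$, and set
\[
I_y=I(\mathbf f_y;\Pi\mid\mathbf f_{<y}),\qquad J_y=I(g_y;\Pi\mid\mathbf g_{<y}).
\]
By the chain rule, both $\sum_yI_y$ and $\sum_yJ_y$ are at most $H(\Pi)\leq2Rb$.

For an arc $x\to y$, apply Lemma~\ref{lem:lookup} with $X=\mathbf f$, $f=f_{xy}$, $z=v_x$ and $z'=u_y$. Here $A$ consists of $\mathbf f_{<y}$ and the other table of $\mathbf f_y$, if any, and $z_0$ is the rest of the sum in \eqref{eq:values}. The chain rule gives $I(f;\Pi\mid A)\leq I_y$. So event~1 has probability at most $4/\theta+2\theta I_y/q$.

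Next apply the lemma with $X=\mathbf g$, $f=g_y$, $A=\mathbf g_{<y}$, $z=u_y$ and $z_0=0$. Event~2 has probability at most $2/\theta+\theta J_y/q$. In event~3, the value $v_y$ equals a guess that is determined by $(\mathbf f,\Pi)$ and has posterior probability at most $\theta/q$. This event has probability at most $\theta/q$.

The expected number of bad vertices is therefore at most
\[
\frac{6L}\theta+\frac\theta q(6Rb+L)\leq L\Big(\frac6\theta+\frac{7\theta b}q\Big)\leq\frac{\kappa L}{3\log L}.
\]
By Markov's inequality, there is an input on which Alice is correct and at most $\kappa L/\log L$ vertices are bad. Lemma~\ref{lem:robust} gives a path of at least $\kappa L$ vertices, none of them bad. For each $y$ on it, the failure of events~3 and~2 gives $0\leq\beta_y<\alpha_y\leq R$. For each arc $x\to y$ on it, the failure of event~1 then gives $\alpha_x<\beta_y<\alpha_y$. The $\alpha_y$ along the path are thus distinct elements of $\{1,\dots,R\}$, and $R\geq\kappa L$.
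\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Semantics}
\label{sec:semantics}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now encode the table problem in a semantic sheaf. The encoding lets $n$ agents store a table with $nw^2$ entries on about $w$ shared states. This is the source of both the square root and the factor $N$ in \eqref{eq:phi}.

\subsection{Circuits as Kripke frames}

Fix disjoint \define{teams} $U_0,U_1$ of $n\geq1$ agents each. There may be further agents.

\begin{definition}
A \define{shared circuit} is a list of gates. Each gate $\gamma$ has an owning team, a set $\In(\gamma)$ of earlier gates, and a width $w_\gamma\geq0$. For $1\leq k\leq w_\gamma$, each agent $i$ of the owning team holds a \define{term} $T_i(\gamma,k)\subseteq\In(\gamma)$. The gate is \define{true} if some term of some owner consists of true gates, and \define{false} otherwise. The last gate, $\omega$, has positive width and is called the \define{alarm}. The \define{size} is $\sum_\gamma(|\In(\gamma)|+w_\gamma)$. Everything except the terms is public.
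\end{definition}

\begin{lemma}\label{lem:frames}
Fix a frame class that is not introspective, and a shared circuit of size at most $m/3$ whose alarm is false. There is an instance on $m$ states, with relations in the class, and a public rule that designates certain gates as \define{broken} in each $Y\subseteq S$, such that:
\begin{enumerate}
\item an agent's input depends only on public data and its own terms;
\item $Y^*\neq\emptyset$;
\item if $Y$ is nonempty and admissible, then every true gate is broken in $Y$, and no term of the alarm consists of broken gates.
\end{enumerate}
\end{lemma}
\begin{proof}
For each gate $\gamma$, create a \define{port} $p(\gamma,\eta)$ for every $\eta\in\In(\gamma)$. For every $k\leq w_\gamma$, create a \define{head} $h(\gamma,k)$ and a corresponding \define{tail}. Let $P$ be the set of ports and tails. For every $s\in P$, each agent $i$ will have a cell $C_i(s)$ consisting of $s$ and some heads, placed as follows.
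\begin{itemize}
\item If $i$ is an owner of $\gamma$, put $h(\gamma,k)$ in the cells of the ports $p(\gamma,\eta)$ with $\eta\in T_i(\gamma,k)$.
\item If $i$ is not an owner of $\gamma$, put $h(\gamma,k)$ in the cell of its tail and in the cells of all ports $p(\gamma',\gamma)$. If also $\gamma=\omega$, put it in every cell of $i$.
\end{itemize}
A state of $P$ lies only in its own cell. So $Y$ is a union of cells for every agent exactly when, for all $i$:
\begin{itemize}
\item[(A)] $C_i(s)\subseteq Y$ for each $s\in Y\cap P$;
\item[(B)] each head in $Y$ lies in $C_i(s)$ for some $s\in Y\cap P$.
\end{itemize}
Call a gate broken in $Y$ if one of its heads is outside $Y$.

Suppose $Y$ satisfies (A) and (B), and all gates of a term $T_i(\gamma,k)$ are broken. For each $\eta$ in the term, (A) for an agent that does not own $\eta$ gives $p(\gamma,\eta)\notin Y$. Then (B) for $i$ gives $h(\gamma,k)\notin Y$, so $\gamma$ is broken. By induction every true gate is broken. If $\omega$ is broken, (A) for an agent that does not own $\omega$ gives $Y\cap P=\emptyset$, and then (B) gives $Y=\emptyset$. This proves property~3.

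For property~2, let $Y$ consist of the heads and tails of all false gates, and the ports $p(\gamma,\eta)$ with $\gamma$ and $\eta$ both false. The cell of a tail contains heads only of its own gate and of $\omega$. The cell of $p(\gamma,\eta)$ contains heads only of $\gamma$, $\eta$ and $\omega$. So (A) holds. Consider a head $h(\gamma,k)$ with $\gamma$ false. For an agent that does not own $\gamma$, its tail witnesses (B). For an owner $i$, the term $T_i(\gamma,k)$ contains a false gate $\eta$, and $p(\gamma,\eta)$ witnesses (B). Finally $Y\neq\emptyset$, since it contains the heads of $\omega$.

It remains to realize these cells in each of the three cases of Lemma~\ref{lem:cube}.
\begin{itemize}
\item \emph{Reflexive and transitive.} Set $\K_i(s)=C_i(s)$ for $s\in P$ and $\K_i(h)=\{h\}$ for heads. Let $\sigma_i[0]=P$.
\item \emph{Reflexive and symmetric.} Take the symmetric closure of this relation, with the same $\sigma_i[0]$. The sets $\K_i(s)$ for $s\in P$ do not change.
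\item \emph{Serial and Euclidean.} Relate each existing state to all existing states. For each $s\in P$, add a new state $s'$ with $\K_i(s')=C_i(s)$. Let $\sigma_i[0]$ be the set of new states.
\end{itemize}
The number of states is at most three times the size. Pad to $m$ with states that are related only to themselves and lie in no $\sigma_i[0]$. In every case the cells of the generators are exactly the $C_i(s)$, and property~1 holds by construction.
\end{proof}

\begin{lemma}\label{lem:encode}
There is a constant $C_2\geq1$ with the following property. Let $n\geq1$ and $w\geq2$ be powers of two, let $q=2^\ell=nw^2$, and suppose $L\geq L_0$ and $m\geq C_2L\ell(\ell+w)$. In every frame class that is not introspective, the table problem can be encoded on $m$ states so that:
\begin{enumerate}
\item the inputs of $U_0$ depend only on $\mathbf f$, those of $U_1$ only on $\mathbf g$, and all other inputs are fixed;
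\item $Y^*\neq\emptyset$, and a fixed rule recovers $v_1,\dots,v_L$ from any nonempty admissible set.
\end{enumerate}
\end{lemma}
\begin{proof}
Represent each bit $z_j$ of a word $z\in Q$ by two gates $[z_j=0]$ and $[z_j=1]$, its \define{rails}, of which exactly the correct one is true. A gate of width zero is false, and a gate with an empty term is true, so constants are available. The sum of two words takes size $O(\ell)$. Gates that do not depend on a table are owned by $U_0$, with the same terms for all its members.

Consider a table $f$ belonging to one team, and a word $z$ whose rails are available. Identify the team with $[n]$, and split the bits of $z$ as
\[
z=(z^1,z^2,z^3)\in[n]\times[w]\times[w].
\]
For each $l\in[w]$, add a gate $[z^3\neq l]$, a disjunction of $\log w$ rails. For each $j\leq\ell$ and $e\in\{0,1\}$, add a gate of width $w$ owned by the team. Its inputs are the $2\ell$ rails of $z$ and the $w$ gates just added. The $k$th term of agent $i$ consists of
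\begin{itemize}
\item the rails asserting $(z^1,z^2)=(i,k)$, and
\item the gates $[z^3\neq l]$ for all $l$ with $f(i,k,l)_j\neq e$.
\end{itemize}
All gates of this term are true exactly when $(z^1,z^2)=(i,k)$ and $f(z)_j=e$. So the new gate is the rail $[f(z)_j=e]$. The whole lookup has size $O(\ell(\ell+w))$.

Evaluate \eqref{eq:values} in this way, using at most $3L$ lookups. Give the alarm one term for each bit of each $v_y$, consisting of the two rails of that bit. The alarm is false, and the total size is $O(L\ell(\ell+w))$. Apply Lemma~\ref{lem:frames}. In a nonempty admissible set, the true rail of each such bit is broken and the other rail is not. This determines every $v_y$.
\end{proof}

\subsection{Bottlenecks}

\begin{definition}
An \define{$(n,c,d)$-bottleneck} of $G$ is a pair of sets $V_0,V_1\subseteq V$ at distance at least $d\geq1$, each with at least $n\geq1$ nodes and at most $c$ edges to its complement.
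\end{definition}

\begin{lemma}\label{lem:trivial}
In every frame class, the weak problem on a graph with an $(n,c,d)$-bottleneck needs at least $\max\{d,(m-1)/(cB)\}$ rounds.
\end{lemma}
\begin{proof}
Choose a nonempty $Y\subseteq S$. Give one agent of $V_0$ the initial set $Y$ and the equivalence relation that separates only $Y$ from $S\setminus Y$. Give all others the initial set $S$ and the identity relation. The only nonempty admissible set is $Y$, so the agents of $V_1$ must output $Y$. After fewer than $d$ rounds their outputs do not depend on $Y$. After $T$ rounds they have received at most $cBT$ bits from outside, so they find a uniformly random $Y$ with probability at most $2^{cBT}/(2^m-1)$. Since $\frac23(2^m-1)\geq2^{m-1}$, we need $cBT\geq m-1$.
\end{proof}

The next lemma is a simple form of the simulation in \cite{NDP}.

\begin{lemma}\label{lem:simulate}
Let $V_0,V_1$ be an $(n,c,d)$-bottleneck. Suppose Alice knows the inputs outside $V_1$, and Bob knows those outside $V_0$. They can simulate a $T$-round network protocol in $\lceil T/d\rceil$ rounds with $cdB$ bits each way per round, so that Alice learns the outputs in $V_0$.
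\end{lemma}
\begin{proof}
Divide time into blocks of $d$ rounds. In her $r$th message, Alice sends everything that leaves $V_0$ during block $r$. Bob does the same for $V_1$. From Bob's earlier messages, Alice can compute the memory of every node outside $V_1$ at the start of block $r$. By induction on $e$, she can compute the memory, $e$ rounds later, of every node at distance greater than $e$ from $V_1$. For $e\leq d-1$ this includes $V_0$, which gives her $r$th message. The same holds for Bob. After the last exchange, Alice can simulate all nodes outside $V_1$ to the end.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose $G$ has an $(n,c,d)$-bottleneck. In every frame class that is not introspective, the weak problem on $G$ needs
\[
\Omega\Big(d+\lambda^{-2}\min\Big\{dm,\ m\sqrt{nd/(cB)}\Big\}\Big)
\]
rounds.
\end{theorem}
\begin{proof}
At the cost of a constant factor, assume that $n$ is a power of two. Choose teams $U_0\subseteq V_0$ and $U_1\subseteq V_1$ of size $n$. Put
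\[
b=cdB,\qquad M=\frac{m}{\lambda^2\big(1+\sqrt{b/n}\,\big)}.
\]
Lemma~\ref{lem:trivial} shows that the running time satisfies $T\geq d$. It therefore suffices to prove $T=\Omega(dM)$, and we may assume that $M$ exceeds a large constant.

Let $w\geq2$ be the least power of two with $nw^2\geq C_1b\lambda^2$. Then $w=O(\lambda(1+\sqrt{b/n}))$. As $M$ is large, $w\leq m$, and so $\ell=\log(nw^2)\leq2\lambda$. Hence
\[
L=\Big\lfloor\frac{m}{C_2\,\ell(\ell+w)}\Big\rfloor=\Omega(M),
\]
and in particular $L\geq\max\{L_0,2/\kappa\}$. Since $L\leq m$, we also have $q=nw^2\geq C_1b\log^2L$.

Encode the table problem by Lemma~\ref{lem:encode}, and simulate the protocol by Lemma~\ref{lem:simulate}. With probability at least $2/3$, the output $\sigma_i$ of an agent $i\in U_0$ gives Alice a nonempty admissible set $\K_i^\exists(\sigma_i)$, and hence every $v_y$. Theorem~\ref{thm:tables} yields $\lceil T/d\rceil\geq\kappa L$. Thus $T\geq d\kappa L/2=\Omega(dM)$.
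\end{proof}

\subsection{The cost of consensus}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $3\leq D<N$, $m\geq2$ and $B\geq\lambda$, and fix a frame class. Let $T$ be the optimal number of rounds, maximized over connected graphs with $N$ nodes and diameter $D$. The following hold for both the strong and the weak problem, and for both deterministic and randomized protocols.
\begin{enumerate}
\item If the class is not introspective, then, with $\Phi$ as in \eqref{eq:phi},
\[
\Omega(\Phi/\lambda^2)\leq T\leq O(\lambda\Phi).
\]
\item If the class is introspective, then
\[
\Omega(D+m/B)\leq T\leq O(D+m\lambda/B).
\]
\end{enumerate}
The lower bounds hold on a tree.
\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper} and Lemma~\ref{lem:intro}. For the lower bounds, take a path $i_0,\dots,i_D$. Attach the remaining $N-D-1$ nodes as leaves to $i_1$ and $i_{D-1}$, as evenly as possible. This tree has diameter $D$. Let $V_0$ consist of $i_0,\dots,i_{\lfloor D/3\rfloor}$ and the leaves at $i_1$, and define $V_1$ symmetrically. Each set has one edge to its complement and at least
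\[
\lfloor D/3\rfloor+1+\lfloor(N-D-1)/2\rfloor\geq(N-1)/3
\]
nodes. Their distance is at least $D/3$. Apply Theorem~\ref{thm:lower} and Lemma~\ref{lem:trivial}.
\end{proof}

The theorem concerns the worst network with the given parameters, and it leaves a gap of $O(\lambda^3)$. A particular network without a narrow bottleneck may admit a faster protocol.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{sec:examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{The bandwidth of gossip}

Let $B=m\geq\lambda$, so that a message is one subset of $S$, and ignore powers of $\lambda$. Every path or cycle has a bottleneck with $n,d=\Omega(N)$ and $c\leq2$. In a class that is not introspective, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the optimal time on these graphs is $N\sqrt m$. This includes a single edge, where it is $\sqrt m$. On the tree of Theorem~\ref{thm:main} with $N\geq Dm$, the optimal time is $Dm$, which gossip attains by Lemma~\ref{lem:gossip}.

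Sensors that distinguish states by their own readings have equivalence relations, and need only $O(D+\lambda)$ rounds by Lemma~\ref{lem:intro}. Gossip can take $D(m-1)$ rounds on equivalence relations, by Example~\ref{ex:slow}. Removing negative introspection from $\mathsf{S5}$ leaves $\mathsf{S4}$, where the full lower bound applies. Indeed, the relations in the first case of Lemma~\ref{lem:frames} are partial orders with no three-element chain, and all agents start from the same set.

\subsection{General lattice-valued sheaves}

The convergence theorem of \cite{RG} allows arbitrary finite lattices on nodes and edges, with join-preserving maps from nodes to edges. If the node lattices have height at most $m$ and all agents fire, gossip stops within $Nm$ rounds, because each round before it stops lowers some agent's element. In this generality there is no square-root speedup on paths.

\begin{corollary}\label{cor:general}
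Consider sheaves on a path with $N$ nodes, with edge lattices $2^S$ and node lattices of height at most $m$. Each agent initially knows only its own lattice and maps. A protocol that computes the greatest section with probability at least $2/3$ needs $\Omega(Nm/\log^2(NmB))$ rounds.
\end{corollary}
\begin{proof}
The two endpoints form a $(1,1,d)$-bottleneck with $d=N-1$. Take $w=2$, and two teams of $n$ virtual agents, where $n$ is the least power of two with $n\geq C_1dB\log^2m$. Then $\ell=\log(4n)=O(\log(NmB))$. Put $L=\lfloor m/(C_2\ell(\ell+2))\rfloor$.

Suppose first that $L\geq\max\{L_0,2/\kappa\}$, and apply Lemma~\ref{lem:encode} to the virtual agents. Give each endpoint the family of subsets of $S$ that are unions of cells for every member of its team. This family contains $\emptyset$ and is closed under unions. It is therefore a lattice of height at most $m$, and its inclusion in $2^S$ preserves joins. Give the interior nodes $2^S$ with identity maps. The sections correspond to the admissible sets, so the greatest one determines every $v_y$. Lemma~\ref{lem:simulate} and Theorem~\ref{thm:tables} give $T\geq d\kappa L/2$.

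Otherwise $m=O(\ell^2)$, and it suffices to show $T\geq d$. Give one endpoint the lattice $\{\emptyset,Y\}$ for an unknown nonempty $Y$, and all other nodes $2^S$, with inclusions as maps. The other endpoint must output $Y$, which takes $d$ rounds.
\end{proof}

\end{document}
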